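# A Sharp Recovery Threshold for Imbalanced Mixed Linear Regression under Arbitrary Designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zilber and Nadler proved that a variant of their Mix-IRLS method recovers a mixture of two linear regressions, given infinitely many Gaussian covariates and one component at least twice as frequent as the other. We prove a finite-sample guarantee for a normalized variant, with no distributional assumption on the covariates. It covers any number of components, provided each proportion $p_k$ exceeds the total proportion $q_k$ of the later components and the outliers. For every design in general position and fixed proportions, noiseless recovery is exact and takes polynomial time once
$$n\ge(1+o(1))\,\frac{d\log d}{\min_k D_k},\qquad D_k=-\log\big(1-(\sqrt{p_k}-\sqrt{q_k})^2\big).$$
The guarantee extends to degenerate designs and is stable under noise. In the worst case over designs, no estimator can improve any of the constants $D_k$. The main tool is a Chernoff bound with the optimal exponent for random sums of absolute values of linear forms.

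*Keywords: mixed linear regression, iteratively reweighted least squares, exact recovery, leverage scores*

## 1 Introduction

In mixed linear regression (MLR), every response is produced by one of $K$ linear models, and the identity of that model is hidden. When the covariates are Gaussian, a line of work [LL18, CLS20, DK20] has led to polynomial-time recovery for every $K$ [CQW27]. These algorithms depend on Gaussian moment identities, and the last of them needs a large polynomial number of samples.

Zilber and Nadler [ZN23] proposed to exploit imbalance instead. Their method, Mix-IRLS, fits the most frequent component by iteratively reweighted least squares (IRLS), removes its samples, and repeats. Their guarantee assumes $K=2$, Gaussian covariates, an infinite sample, and $p_2/p_1<1/2$. Among the questions they leave open are finite samples, more components, outliers, covariate-dependent labels, and the range $1/2\le p_2/p_1\le1$.

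In this paper we show that imbalance makes a model for the covariates unnecessary, and we determine how many samples this costs. Theorem 4.1 holds for an arbitrary fixed design, any $K$, covariate-dependent labels, and outliers with adversarial values. For two components it covers every ratio $p_2/p_1<1$. Proposition 4.2 gives a lower bound with the same leading constant. It also shows that no guarantee for all designs is possible when $p_1=p_2$.

The lower bound comes from a design that measures each coordinate separately $m$ times. Recovering a component then amounts to winning $d$ majority votes, each of which is lost with probability about $e^{-mD_k}$. Our theorem says that, in this exponential sense, no design containing $m$ disjoint bases is harder.

The algorithm combines known ideas. Sequential removal is taken from [ZN23], and rescaling the samples before an $\ell_1$ fit is taken from Diakonikolas, Park and Tzamos [DPT21]. The new ingredient is the probability bound of Lemma A.2.

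**Notation.** We write $[K]=\{1,\dots,K\}$, and $\|\cdot\|$ for the Euclidean norm. The restriction of a vector $v$ to an index set $S$ is $v_S$. For a matrix $A$ of full column rank with rows $a_i^\top$, the *leverage* of row $i$ is $a_i^\top(A^\top A)^{-1}a_i$. Logarithms are natural.

## 2 Problem Setup

Let $X\in\mathbb R^{n\times d}$ be a deterministic matrix with rows $x_i^\top$. Random designs are handled by conditioning. A *basis* is a set of $d$ linearly independent rows, and we suppose that $X$ contains $m\ge1$ disjoint bases.

If the rows are in general position, meaning that any $d$ of them form a basis, we may take $m=\lfloor n/d\rfloor$. This holds almost surely for independent covariates that have densities, however heavy their tails. For any $X$, the largest valid $m$ is computable in polynomial time [Edm65].

The labels $c_i^*\in[K]\cup\{\infty\}$ are independent, and
$$y_i=x_i^\top\beta^*_{c_i^*}+\epsilon_i\qquad\text{if }c_i^*\in[K].\tag{1}$$
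The label $\infty$ marks an outlier, whose response is arbitrary. The noise terms and the outlier responses may be chosen with knowledge of all the labels.

The law of $c_i^*$ may vary with $i$. We assume that there are numbers $p_k,q_k$ with $p_k+q_k\le1$ such that
$$\mathbb P[c_i^*=k]\ \ge\ p_k\ >\ q_k\ \ge\ \mathbb P[c_i^*>k]\qquad\text{for all }i\in[n],\ k\in[K].\tag{2}$$
We call the mixture *plain* if the labels are identically distributed and there are no outliers. Condition (2) then reads $p_k>q_k=\sum_{j>k}p_j$. In all cases we set
$$H_k=\sqrt{p_k}-\sqrt{q_k},\qquad D_k=-\log(1-H_k^2).$$

## 3 The Normalized Mix-IRLS Method

The method takes $m$, a slack $\kappa\in(0,1/2]$, a rate $\chi>0$, an iteration count $T$, a threshold $\tau\ge0$, and any upper bound $K_{\max}\ge K$.

> **Normalization.** Put $\lambda=(1+\kappa/2)/m$ and $\omega_i=1$ for all $i$. While $A=\operatorname{diag}(\omega)X$ has a row $i$ of leverage above $\lambda$, multiply $\omega_i^2$ by $1-\kappa/4$. Then set $a_i=\omega_ix_i$, $r_i(\beta)=\omega_i(y_i-x_i^\top\beta)$ and $S_1=[n]$.
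>
> **Rounds.** For $k=1,\dots,K_{\max}$, as long as the rows in $S_k$ span $\mathbb R^d$:
>
> 1. Let $L(\beta)=\sum_{i\in S_k}|r_i(\beta)|$. Take any $\beta^{(0)}$, and put $\sigma_0=1+L(\beta^{(0)})/n$.
> 2. For $t=0,\dots,T-1$, compute
> $$w_i=\Big(1+\frac{r_i(\beta^{(t)})^2}{\sigma_t^2}\Big)^{-1/2},\qquad\beta^{(t+1)}=\arg\min_\beta\sum_{i\in S_k}w_ir_i(\beta)^2,\qquad\sigma_{t+1}=(1-\chi)\sigma_t.$$
> 3. Choose a basis greedily from $S_k$ in order of increasing $|r_i(\beta^{(T)})|$, and let $\beta'$ interpolate its samples. Output as $\beta_k$ whichever of $\beta^{(T)}$ and $\beta'$ has the smaller value of $L$.
> 4. Set $S_{k+1}=\{i\in S_k:|r_i(\beta_k)|>\tau\}$.

The variant analyzed in [ZN23] controls influential samples by discarding covariates of large norm. Here the normalization plays that role. It is the leverage-capping procedure of [CLM+15], closely related to Forster's transform [For02], and it does not use the responses. The other main changes are that our weights are square roots of the Mix-IRLS weights, and that the scale $\sigma_t$ decreases geometrically. All iterations reuse the same sample.

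## 4 Recovery Guarantee for Normalized Mix-IRLS

Let $V$ be the column space of $A$. Call row $i$ *ambiguous* if $|a_i^\top(\beta_j^*-\beta_k^*)|\le2\tau$ for some $j\ne k$, and let $n_\tau$ be the number of such rows. For distinct regression vectors and covariates with densities, $n_0=0$ almost surely. The total noise in component $k$ is
$$\nu_k=\sum_{i:\,c_i^*=k}\omega_i|\epsilon_i|.$$

**Theorem 4.1.** *For every $\kappa\in(0,1/2]$ there are constants $c\in(0,1)$ and $C$, depending only on $\kappa$, with the following property. Let $X$ be any design with $m$ disjoint bases, and assume (1) and (2). Put $\mu_k=c(p_k-q_k)$ and $\mu=\min_k\mu_k$, and let $\chi\le\mu^2m/(200n)$. Let $N$ be any number such that*
$$\|v_F\|_1\le\tfrac\mu2\|v\|_1\qquad\text{for all }v\in V\text{ and }|F|\le N;\tag{3}$$
*the value $N=\mu m/3$ always qualifies.*

*Then there is an event, determined by the labels, of probability at least*
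$$1-Cd\sum_{k=1}^K\big(1-(1-\kappa)H_k^2\big)^m,\tag{4}$$
*on which the following holds. Whenever*
$$n_\tau+\frac{11}{\tau}\sum_{k=1}^K\frac{\nu_k}{\mu_k}\le N\qquad(\text{with }0/0=0),\tag{5}$$
*the first $K$ outputs, from any initialization and with $T$ as in (8) below, satisfy*
$$\sum_{i=1}^n\omega_i\,|x_i^\top(\beta_k-\beta_k^*)|\le\frac{10\,\nu_k}{\mu_k},\qquad k\in[K].\tag{6}$$
*In particular, if there is no noise, $\tau=0$ and $n_0\le\mu m/3$, then $\beta_k=\beta_k^*$ for every $k\in[K]$.*

The proof is in Appendix A. Now fix the proportions, with $p_1<1$, and fix $\delta>0$. For small enough $\kappa$, the probability (4) tends to one as $d\to\infty$ whenever
$$m\ge(1+\delta)\,\frac{\log d}{\min_kD_k}.\tag{7}$$
The theorem also applies to the first $k$ components alone, by counting all later ones as outliers. The next result, proved in Appendix C, shows that the constant $D_k$ is optimal for recovering component $k$.

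**Proposition 4.2.** *Let $X$ consist of $m$ stacked copies of $I_d$. Let the labels be i.i.d. with a fixed law such that $\mathbb P[c_i^*=k]=p_k<1$ and $\mathbb P[c_i^*>k]=q_k\le p_k$. Draw $u$ uniformly from $\{\pm1\}^d$. Let $\beta_j^*=(j+1)\mathbf 1$ for $j<k$, let $\beta_k^*=u$, and let all samples with label above $k$ follow the vector $-u$. There is no noise.*

*If $mD_k\le(1-\delta)\log d$ for a fixed $\delta\in(0,1)$, then any estimator that outputs a bounded number of vectors misses $\beta_k^*$ with probability tending to one as $d\to\infty$. If $p_k=q_k$, this holds for every $m$.*

**Remark 4.3 (Sharpness for plain mixtures).** For $k\in\{K-1,K\}$, the hard instance can be taken to be a plain mixture with $n_0=0$. Hence (7) is the exact minimax threshold for plain mixtures whenever the smallest $D_k$ is one of the last two.

This is always so for $K=2$. It is also so for every $K$ when $p_k\ge3p_{k+1}$ for all $k$. Indeed, for $k\le K-2$ we then have $H_k^2\ge(1-2^{-1/2})^2p_k>p_{K-1}/4$, whereas $H_{K-1}+H_K=\sqrt{p_{K-1}}$.

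The setting of [ZN23] is covered by the following corollary, also proved in Appendix C. The noise need not be bounded, symmetric, or small relative to the separation.

**Corollary 4.4.** *Consider a plain mixture that satisfies (2) and has distinct regression vectors. Let $x_i\sim\mathcal N(0,I_d)$, and let the noise be i.i.d. with $\bar\epsilon=\mathbb E|\epsilon_i|<\infty$, with covariates, labels and noise independent. Keep the samples with $\|x_i\|^2\ge R$ and divide each by $\|x_i\|$. For every sufficiently large $R$, the method with suitable parameters satisfies*
$$\|\beta_k-\beta_k^*\|\le C\,\frac{p_k}{p_k-q_k}\,\bar\epsilon\,\sqrt{d/R},\qquad k\in[K],$$
*with probability tending to one as $n\to\infty$. Here $C$ is an absolute constant.*

**Remark 4.5 (Computational cost).** Put $\nu_k'=\nu_k$ if $\nu_k>0$. Otherwise put $\nu_k'=\mu r_{\min}/13$, where $r_{\min}$ is the smallest nonzero $|r_i(\beta_k^*)|$, or $1$ if there is none. The theorem requires, in each round $k$,
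$$T\ge\chi^{-1}\log(n\sigma_0/\nu_k').\tag{8}$$
In general position we may take $\chi^{-1}=O(d/\mu^2)$. Each iteration is one least squares problem, and Lemma A.1 bounds the length of the normalization. Exact recovery therefore takes a number of arithmetic operations that is polynomial in $n$, $1/\mu$ and the bit length of the input.

**Remark 4.6 (The information limit and unknown $K$).** Take a noiseless plain mixture with $\tau=0$ and $n_0=0$. Once $K-1$ rounds have succeeded, $S_K$ consists exactly of the samples of component $K$. If these span $\mathbb R^d$, the last round succeeds and the method stops by itself. So the $K$-th term of (4) can be replaced by the probability that they do not span, in which case even an oracle that knows the labels fails.

In particular, suppose that $p_K\log(Kd)\le\frac13\min_{k<K}H_k^2$ and $d\to\infty$. Then $n=(1+o(1))\,d/p_K$ samples suffice for every design in general position. This is the information limit that Mix-IRLS approaches in the simulations of [ZN23].

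**Remark 4.7 (Noise tolerance).** For a plain mixture with independent i.i.d. noise, $\mathbb E\nu_k=p_k\bar\epsilon\sum_i\omega_i$. So (6) bounds the weighted mean prediction error by a dimension-free multiple of the noise level. The tolerance $N$ grows when the design is well spread. If $\|v\|_1\ge\alpha\sqrt n\|v\|$ on $V$, then (3) holds with $N=\alpha^2\mu^2n/4$ by Cauchy–Schwarz.

**Comparison to prior work.** Cao, Qi and Wang [CQW27] recover any noiseless mixture from $\mathrm{poly}(d,K,1/p_{\min})$ samples. They need no imbalance, but they require a standard Gaussian design. Under (2), Theorem 4.1 removes that requirement and gives an explicit sample size that is nearly linear in $d$.

For arbitrary designs, the closest result is [DPT21]. It treats one component with a random fraction $\eta<1/2$ of corrupted responses, and uses $\tilde O(d^3/(1-2\eta)^2)$ samples in general position. For fixed $\eta$, the case $K=1$ of (7) reduces this to
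$$n=(2+o(1))\,\frac{d\log d}{\log\frac1{4\eta(1-\eta)}}.$$

The order $d\log d$ is familiar from $\ell_1$ subspace embeddings [Tal90, CP15], but those results have unspecified constants and do not locate a threshold. Lemma A.2 has the form of the matrix Chernoff bound [Tro12], a dimension factor times the scalar Chernoff estimate, with absolute values in place of squares. An exponent of the same Hellinger type governs exact recovery in block models [AS15].

## 5 Summary and Discussion

If each component outweighs the rest of the mixture below it, sequential IRLS recovers all components under any design with enough disjoint bases. Each round succeeds at the worst-case information-theoretic threshold for its component.

Our analysis concerns a variant of Mix-IRLS, as does that of [ZN23]. The original median-scaled weights remain to be analyzed. The threshold is minimax over designs, so individual designs can be easier. For plain mixtures whose smallest $D_k$ has $k\le K-2$, a method that uses the structure of the later components might need fewer samples. Finally, we have not optimized $c$, $C$ or the noise condition (5).

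## Appendix A. Proof of Theorem 4.1

Let $\Pi$ be the orthogonal projector onto a subspace $V\subseteq\mathbb R^n$. When $V$ is the column space of $A$, the diagonal entries of $\Pi$ are the leverages. If they are all at most $\lambda$, then $|\Pi_{ij}|\le\lambda$ by positive semidefiniteness. Since $v=\Pi v$ on $V$,
$$\|v\|_\infty\le\lambda\|v\|_1\quad\text{and}\quad\|v\|^2\le\lambda\|v\|_1^2\qquad\text{for }v\in V.\tag{9}$$
As $\lambda\le5/(4m)$, this shows that $N=\mu m/3$ satisfies (3).

We need three lemmas, which are proved after the theorem.

**Lemma A.1.** *Let $\mathcal B_1,\dots,\mathcal B_m$ be disjoint bases of $X$. The normalization stops after at most*
$$16m\kappa^{-2}\Big(\log\det(X^\top X)-\min_l\log\big((\det X_{\mathcal B_l})^2\big)\Big)$$
*steps.*

**Lemma A.2 (Chernoff bound for absolute values).** *For every $\kappa\in(0,1/2]$ there are $c\in(0,1)$ and $C$ such that the following holds. Let $V\subseteq\mathbb R^n$ have dimension $d$, with $\Pi_{ii}\le\lambda$ for all $i$. Let $\xi_i\in\{-1,0,1\}$ be independent, with $\mathbb P[\xi_i=1]\ge p>q\ge\mathbb P[\xi_i=-1]$ and $p+q\le1$. Then*
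$$\mathbb P\Big[\exists v\in V:\ \sum_i\xi_i|v_i|<c(p-q)\|v\|_1\Big]\le Cd\Big(1-\big(1-\tfrac\kappa2\big)(\sqrt p-\sqrt q)^2\Big)^{1/\lambda}.$$

**Lemma A.3.** *Consider a round with active set $S$. Suppose that $G\subseteq S$, $\alpha\in(0,1]$, $\beta^*$ and $\nu$ satisfy*
$$\|v_G\|_1-\|v_{S\setminus G}\|_1\ge\alpha\|v\|_1\ \text{ for all }v\in V,\qquad\sum_{i\in G}|r_i(\beta^*)|\le\nu.$$
*If $\chi\le2\alpha^2/(75\lambda n)$, then for all $\beta$ and $t$,*
$$\alpha\|A(\beta-\beta^*)\|_1\le L(\beta)-L(\beta^*)+2\nu,\tag{10}$$
$$L(\beta^{(t)})-L(\beta^*)\le3\max\{n\sigma_t,\nu\}.\tag{11}$$

By Lemma A.2, each component outweighs the later ones in every direction. We show that the mistakes of earlier rounds use up at most half of this margin, so that Lemma A.3 applies in each round.

*Proof of Theorem 4.1.* The space $V$ depends only on $X$. For each $k$, apply Lemma A.2 with $\xi_i=\mathbf 1\{c_i^*=k\}-\mathbf 1\{c_i^*>k\}$. By concavity, $(1-x)^{1/(1+\kappa/2)}\le1-x/(1+\kappa/2)$ for $x\in[0,1]$. Also $(1-\kappa/2)/(1+\kappa/2)\ge1-\kappa$. So with probability at least (4),
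$$\sum_{c_i^*=k}|v_i|-\sum_{c_i^*>k}|v_i|\ge\mu_k\|v\|_1\qquad\text{for all }v\in V,\ k\in[K].\tag{12}$$

Assume (12), and suppose that (6) holds in all rounds $j<k$. Write $u_j=\beta_j-\beta_j^*$, and define the set of misplaced rows
$$F=\{i\in S_k:c_i^*<k\}\cup\{i\notin S_k:c_i^*=k\}.$$
We claim that every unambiguous $i\in F$ satisfies
$$\omega_i|\epsilon_i|+\sum_{j<k}|a_i^\top u_j|>\tau.\tag{13}$$
If $i\in S_k$ and $c_i^*=j<k$, then $i$ survived round $j$, so $|\omega_i\epsilon_i-a_i^\top u_j|>\tau$. If $c_i^*=k$ and $i$ was removed in round $j<k$, then
$$|a_i^\top(\beta_k^*-\beta_j^*)+\omega_i\epsilon_i-a_i^\top u_j|\le\tau,$$
while the first term exceeds $2\tau$ in absolute value. In both cases (13) follows.

By the induction hypothesis, the left side of (13) sums over $F$ to at most $11\sum_j\nu_j/\mu_j$. Hence (5) gives $|F|\le N$. With $G=\{i\in S_k:c_i^*=k\}$, inequalities (3) and (12) now yield
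$$\|v_G\|_1-\|v_{S_k\setminus G}\|_1\ge\mu_k\|v\|_1-\|v_F\|_1\ge\tfrac{\mu_k}2\|v\|_1.$$
In particular the rows in $G$ span $\mathbb R^d$, so round $k$ takes place. Lemma A.3 applies with $\beta^*=\beta_k^*$, $\alpha=\mu_k/2$ and $\nu=\nu_k$. By (8), $n\sigma_T\le\nu_k'$.

If $\nu_k>0$, then $L(\beta_k)\le L(\beta^{(T)})\le L(\beta_k^*)+3\nu_k$, and (10) gives (6).

If $\nu_k=0$, then (10) and (11) give
$$\|A(\beta^{(T)}-\beta_k^*)\|_\infty\le6\nu_k'/\mu_k<r_{\min}/2.$$
So the rows that $\beta_k^*$ fits exactly come first in the ordering of step 3. They include $G$, so they span $\mathbb R^d$, and $\beta'=\beta_k^*$. By (10) this is the unique minimizer of $L$, and therefore $\beta_k=\beta_k^*$. ∎

### A.1 Proof of Lemma A.1

Let $t=\kappa/4$, so that $\lambda=(1+2t)/m$, and consider
$$\Phi=\log\det(A^\top A)-\frac1m\sum_i\log\omega_i^2.$$
For each $l$ we have $\det(A^\top A)\ge(\det X_{\mathcal B_l})^2\prod_{i\in\mathcal B_l}\omega_i^2$. Take logarithms and average over $l$. Since the bases are disjoint and $\omega_i\le1$, this gives $\Phi\ge\min_l\log((\det X_{\mathcal B_l})^2)$.

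By the matrix determinant lemma, one step multiplies $\det(A^\top A)$ by at most $1-t\lambda$. It raises the second term of $\Phi$ by $-\log(1-t)/m\le(t+t^2)/m$. So each step lowers $\Phi$ by at least $t^2/m$, starting from $\log\det(X^\top X)$. ∎

### A.2 Proof of Lemma A.3

We follow the majorization argument of [KMS21, PKV22]. Let $v=A(\beta-\beta^*)$. The difference $|r_i(\beta)|-|r_i(\beta^*)|$ is at least $|v_i|-2|r_i(\beta^*)|$ on $G$, and at least $-|v_i|$ elsewhere. Summing over $S$ gives (10).

Define the convex function $L_\sigma=\sum_{i\in S}\sqrt{\sigma^2+r_i^2}$, which satisfies $L\le L_\sigma\le L+n\sigma$. By concavity of the square root,
$$L_{\sigma_t}(\beta)\le L_{\sigma_t}(\beta^{(t)})+\frac1{2\sigma_t}\sum_{i\in S}w_i\big(r_i(\beta)^2-r_i(\beta^{(t)})^2\big).$$
The iterate $\beta^{(t+1)}$ minimizes the right side, and $w_i\le1$. Hence, for every $u\in\mathbb R^d$,
$$L_{\sigma_{t+1}}(\beta^{(t+1)})\le L_{\sigma_t}(\beta^{(t)})+\nabla L_{\sigma_t}(\beta^{(t)})^\top u+\frac{\|Au\|^2}{2\sigma_t}.$$

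Put $\delta_t=L_{\sigma_t}(\beta^{(t)})-L(\beta^*)$. Taking $u=0$ shows that $\delta_{t+1}\le\delta_t$. Now take $u=\gamma(\beta^*-\beta^{(t)})$ with $\gamma=3\chi$, which is at most $1$ because $\lambda n\ge d$. Convexity, (9) and (10) give
$$\delta_{t+1}\le(1-\gamma)\delta_t+\gamma n\sigma_t+\frac{\gamma^2\lambda(\delta_t+2\nu)^2}{2\sigma_t\alpha^2},\qquad\text{where }\delta_t+2\nu\ge0.$$

We prove $\delta_t\le3\max\{n\sigma_t,\nu\}$ by induction, which implies (11). At $t=0$ it follows from the choice of $\sigma_0$. If $n\sigma_t<\nu$, then $\delta_{t+1}\le\delta_t\le3\nu$. Otherwise
$$\delta_{t+1}\le n\sigma_t\Big(3-2\gamma+\frac{25\gamma^2\lambda n}{2\alpha^2}\Big)\le n\sigma_t(3-\gamma)=3n\sigma_{t+1}.\qquad∎$$

## Appendix B. Proof of Lemma A.2

We draw a Gaussian vector $z\in V$ and pass each coordinate through a noisy channel with five outputs. Given the outputs, the posterior score has mean zero along $V$. The channel is chosen so that this identity is a dual certificate for a linearized form of the desired inequality, up to an error from coordinates with $|z_i|>1$. The Gaussian tail at $1$ supplies the exponent. Since a typical $z_i$ is small, the outputs can then be coupled with the original $\xi_i$.

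By monotone coupling, we may assume $\mathbb P[\xi_i=1]=p$ and $\mathbb P[\xi_i=-1]=q$. We delete the coordinates with $\Pi_{ii}=0$, which vanish on $V$. Fix $\zeta\in(0,1/4]$ such that
$$(1-\zeta)(1-2\zeta)^2(1+\sqrt\zeta)^{-2}\ge1-\kappa/2.$$
In this appendix, all constants depend only on $\zeta$. Define
$$\tilde p=(1-\zeta)p+\zeta q,\qquad\tilde q=(1-\zeta)q+\zeta p,\qquad g=p-q,\qquad\tilde g=\tilde p-\tilde q=(1-2\zeta)g,$$
$$h=(\sqrt{\tilde p}-\sqrt{\tilde q})^2,\qquad\theta=\tfrac12\log(\tilde p/\tilde q),\qquad e^{-J}=1-(1-\zeta)h.$$
Using $\tilde q\ge\zeta\tilde p$ and $\log x\le x-1$, we have
$$0<\theta\le\tfrac12\log\tfrac1\zeta,\qquad e^{-J}\ge\zeta,\qquad J\le\frac h\zeta,\qquad\tilde q\theta\le\tilde g,\qquad h=\tilde g\tanh\tfrac\theta2\le\tilde g\min\{1,\theta\}.\tag{14}$$

Since $\sqrt{\tilde p}+\sqrt{\tilde q}\le(1+\sqrt\zeta)(\sqrt p+\sqrt q)$, the choice of $\zeta$ gives $(1-\zeta)h\ge(1-\kappa/2)(\sqrt p-\sqrt q)^2$. It therefore suffices to bound the probability in the lemma by $Cde^{-J/\lambda}$.

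The outputs of the channel are $o\in\{0,1,+,-,*\}$. They carry the costs
$$f_0(t)=0,\qquad f_1(t)=|t|,\qquad f_\pm(t)=\pm t,\qquad f_*(t)=B|t|.$$

**Lemma B.1.** *There are constants $C,s_1>0$, a number $B\ge1$, and Lipschitz functions $P_o:\mathbb R\to[0,1]$ with sum $1$, each positive everywhere or identically zero, with the following properties. Put $\ell_o(s)=e^{-Js^2}P_o(s)$ and, for nonzero $P_o$, put $U_o=\ell_o'/(\theta\ell_o)$.*

*(a) For all $t$ and almost all $s$, $\ tU_o(s)-f_o(t)\le|t|W_o(s)$, where $W_o\ge0$ and*
$$\sum_oP_o(s)W_o(s)\le C\tilde g\,|s|\,\mathbf 1\{|s|>1\}.$$

*(b) For all $s$, $\ P_1+BP_*+|P_+-P_-|\le\tilde g\,(1+\zeta/8+C|s|)$.*

*(c) For $|s|\le s_1$,*
$$P_0\ge1-p-q,\qquad\min\{P_+,P_-\}\ge(1-\tfrac\zeta8)\tilde q,\qquad P_1+\max\{P_+,P_-\}\ge(1-\tfrac\zeta8)\tilde p.$$

*Proof of Lemma A.2.* We may assume that $J/\lambda$ exceeds a large constant, since otherwise $Cde^{-J/\lambda}\ge1$ for a suitable $C$. Let $\mathcal V=\{v\in V:\|v\|_1\le1\}$.

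**Step 1: the certificate.** Let $z\sim\mathcal N(0,\Pi/(2J))$, whose density on $V$ is proportional to $\prod_ie^{-Jz_i^2}$. Given $z$, draw independent outputs $o_i$ with probabilities $P_o(z_i)$. Write $\mathbf o=(o_1,\dots,o_n)$ and
$$Z=\max_{v\in\mathcal V}\Big(-\sum_if_{o_i}(v_i)\Big).$$

Given $\mathbf o$, the density of $z$ on $V$ is proportional to $\prod_i\ell_{o_i}(z_i)$. This function is Lipschitz, and both it and its gradient have Gaussian decay. So its derivative in any direction $v\in V$ integrates to zero, which is Stein's identity
$$\mathbb E\Big[\sum_iv_iU_{o_i}(z_i)\ \Big|\ \mathbf o\Big]=0.$$
Apply this to a maximizer $v$ in the definition of $Z$, which depends only on $\mathbf o$. By (a) and (9),
$$Z=\mathbb E\Big[\sum_i\big(v_iU_{o_i}(z_i)-f_{o_i}(v_i)\big)\ \Big|\ \mathbf o\Big]\le\lambda\sum_i\mathbb E[W_{o_i}(z_i)\mid\mathbf o].$$

The function $x^{-1}e^{-J/x}$ increases on $(0,J]$, and $\Pi_{ii}\le\lambda\le J$. Therefore
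$$\mathbb E\big[|z_i|\mathbf 1\{|z_i|>1\}\big]=\sqrt{\frac{\Pi_{ii}}{\pi J}}\,e^{-J/\Pi_{ii}}\le e^{-J/\Pi_{ii}}\le\frac{\Pi_{ii}}\lambda\,e^{-J/\lambda}.$$
Since $\sum_i\Pi_{ii}=d$, we obtain
$$\mathbb EZ\le C\tilde g\,d\,e^{-J/\lambda}.\tag{15}$$

**Step 2: from random signs to the worst signs.** Given $z$, let $\xi_i'$ be independent variables that take the values $-1,\ 0,\ 1,\ B$ with respective probabilities
$$\min\{P_+,P_-\},\qquad P_0,\qquad P_1+\max\{P_+,P_-\},\qquad P_*,$$
all evaluated at $z_i$. Put $Z'=\max_{v\in\mathcal V}(-\sum_i\xi_i'|v_i|)$, which is nonnegative. We claim that
$$\mathbb EZ'\le\mathbb EZ.\tag{16}$$

As in the contraction principle [LT91], we condition on $z$ and replace the cost $\xi_i'|\cdot|$ by $f_{o_i}$ one coordinate at a time. Fix the costs of all other coordinates, and let $Y(f)$ be the maximum when coordinate $i$ has cost $f$. Since $-|t|=\min\{t,-t\}$ and $|t|\ge\pm t$,
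$$Y(-|\cdot|)=\max\{Y(f_+),Y(f_-)\},\qquad Y(|\cdot|)\le\min\{Y(f_+),Y(f_-)\}.$$
By the rearrangement inequality,
$$\min\{P_+,P_-\}\,Y(-|\cdot|)+\max\{P_+,P_-\}\,Y(|\cdot|)\le P_+Y(f_+)+P_-Y(f_-).$$
The remaining terms of the two expectations coincide. So no replacement lowers the expectation, and (16) follows.

**Step 3: coupling with $\xi$.** The mean of $\xi_i'$ given $z$ is the left side of (b) at $s=z_i$. The variance of $z_i$ is at most $\lambda/(2J)$, which we assumed small. Hence
$$\mathbb E\xi_i'\le(1+\tfrac\zeta4)\tilde g\le(1-\tfrac{7\zeta}4)g,\qquad\mathbb P[|z_i|\le s_1]\ge1-\tfrac\zeta8.$$
Put $\rho=1-5\zeta/4$ and
$$\rho_i(s)=\frac{\rho\,\mathbf 1\{|s|\le s_1\}}{\mathbb P[|z_i|\le s_1]}\le(1-\zeta)(1-\tfrac\zeta8).$$
We have $\tilde p\ge(1-\zeta)p$ and $\tilde q\ge(1-\zeta)q$. So by (c), the law of $\xi_i'$ given $z$ dominates, as a measure, $\rho_i(z_i)$ times the law of $\xi_i$.

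We may therefore realize $\xi'$ as follows. Draw $z$ independently of $\xi$. Independently for each $i$, set $\xi_i'=\xi_i$ with probability $\rho_i(z_i)$, and otherwise draw $\xi_i'$ from the normalized remainder of its law. Since $\mathbb E\rho_i(z_i)=\rho$ and $\mathbb E\xi_i=g$,
$$\mathbb E[\xi_i'\mid\xi]=\rho(\xi_i-g)+\mathbb E\xi_i'\le\rho\,\xi_i-\tfrac\zeta2g.$$

Take $c=\zeta/4$. On the event in the lemma, there is $v\in V$, depending only on $\xi$, with $\|v\|_1=1$ and $\sum_i\xi_i|v_i|<\zeta g/4$. On that event,
$$\mathbb E[Z'\mid\xi]\ge-\sum_i\mathbb E[\xi_i'\mid\xi]\,|v_i|\ge\tfrac\zeta4g.$$
By Markov's inequality, (15) and (16), the event has probability at most $4\,\mathbb EZ/(\zeta g)\le Cde^{-J/\lambda}$. ∎

### B.1 Proof of Lemma B.1

Write $\phi(s)=e^{-Js^2}$. On $[-1,1]$, set
$$\ell_0=1-p-q,\qquad\ell_\pm(s)=\tilde qe^{\pm\theta s},\qquad\ell=\phi-\ell_0-\ell_+-\ell_-.$$
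Then $U_0=0$ and $U_\pm=\pm1$. The remainder $\ell$ is even and decreases in $|s|$. We will split it into even functions $\ell_1$ and $\ell_*$, so it suffices to work on $[0,1]$.

**The remainder.** Let $M(s)=\ell_0+\tilde pe^{-\theta s}+\tilde qe^{\theta s}$. Then
$$\ell(s)=\big(\tilde g+h\psi(s)\big)e^{-\theta s},\qquad\text{where }\psi(s)=e^{\theta s}\,\frac{\phi(s)-M(s)}h.$$
We claim that, for some constant $s_0>0$,
$$\psi(0)=0,\qquad\psi(s)\ge\zeta s,\qquad|\psi'|\le C,\qquad\psi'\ge0\text{ on }[0,s_0].\tag{17}$$

The function $M$ is log-convex, with $M(0)=1$ and $M(1)=1-h$, so $M(s)\le(1-h)^s$. Also $\phi(s)\ge e^{-Js}=(1-h+\zeta h)^s$. The map $x\mapsto x^s$ has derivative at least $s$ on $(0,1]$, so $\phi-M\ge\zeta hs$. This proves the first two claims.

For the other two, compute
$$\psi'=\theta\psi+e^{\theta s}\,\frac{\phi'-M'}h,\qquad-\frac{M'(s)}h=\frac{\theta\sinh(\theta(1-s))}{\cosh\theta-1}.$$
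The last ratio lies in $[0,\theta\coth(\theta/2)]$, and for $s\le1/2$ it is at least $(\theta/2)/\sinh(\theta/2)$. By (14), it is thus bounded above on $[0,1]$ and bounded away from zero on $[0,1/2]$, by constants. Moreover $-2s/\zeta\le\phi'/h\le0$, and $0\le\psi\le e^\theta$ because $M\ge1-h$. This proves (17).

**The split.** Let $x_0=\zeta s_0$. For a constant $\eta\in(0,\zeta/16]$ chosen below, define
$$\Gamma(x)=\begin{cases}\eta\,e^{(x-x_0)/\eta},&x\le x_0,\\ \eta+x-x_0,&x>x_0.\end{cases}$$
This function is continuously differentiable, with $0<\Gamma'\le\min\{1,\Gamma/\eta\}$. Set
$$\ell_*=h\,\Gamma(\psi)\,e^{-\theta s},\qquad\ell_1=\ell-\ell_*.$$
Since $\Gamma(\psi)\le\eta+\psi$ and $h\le\tilde g$,
$$\ell_1\ge(1-\eta)\,\tilde g\,e^{-\theta s}>0.\tag{18}$$

Differentiation gives
$$U_1=-1+\frac{h\psi'\,(1-\Gamma'(\psi))}{\theta\,(\tilde g+h\psi-h\Gamma(\psi))}.$$
If $\psi\ge x_0$, the fraction vanishes. If $\psi<x_0$, then $s<s_0$ by (17), so $\psi'\ge0$. In that case $h\Gamma(\psi)\le\tilde g/2$, and $\ell'\le0$ gives $h\psi'\le\theta(\tilde g+h\psi)$. So the fraction lies in $[0,2]$. In both cases $|U_1|\le1$. Similarly,
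$$|U_*|\le B:=1+\frac{\max|\psi'|}{\theta\eta}.$$
With $P_o=\ell_o/\phi$, this proves (a) on $[-1,1]$, with $W_o=0$ there.

**The extension.** Let $Q=P_++P_-$. By (14), $Q\le C\tilde q$ on $[-1,1]$. For $|s|>1$, keep $P_0,P_1,P_*$ and $Q$ at their values at $s=1$, and set
$$P_\pm(s)=Q\,\frac{e^{\pm\theta s}}{2\cosh(\theta s)}.$$
This formula also holds on $[-1,1]$, so all the $P_o$ are Lipschitz on $\mathbb R$. For $|s|>1$,
$$U_o=-\frac{2Js}\theta\quad\text{for }o\in\{0,1,*\},\qquad U_\pm=\pm1-\tanh(\theta s)-\frac{2Js}\theta.$$
So we may take $W_o=|s|\big(2J/\theta+\theta\mathbf 1\{o\in\{+,-\}\}\big)$ there. By (14), $2J/\theta+Q\theta\le C\tilde g$, which completes (a).

**Parts (b) and (c).** For all $s$,
$$|P_+-P_-|=Q\tanh(\theta|s|)\le C\tilde g|s|.$$
On $[0,1]$, (14) and (17) give $P_1\le(\tilde g+h\psi)e^{Js^2}\le\tilde g(1+Cs)$. They also give $Bh\le C\tilde g/\eta$ and $\Gamma(\psi)\le\Gamma(0)+Cs$. Hence
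$$BP_*\le C'\tilde g\,\big(e^{-x_0/\eta}+s/\eta\big),$$
where $C'$ does not depend on $\eta$. Choose $\eta$ so that $C'e^{-x_0/\eta}\le\zeta/8$. Since $P_1$ and $P_*$ are even and constant outside $[-1,1]$, this proves (b).

Finally, let $s_1=\zeta/(8\log(1/\zeta))$, so that $s_1\le1$ and $\theta s_1\le\zeta/16$. Part (c) follows from $P_o\ge\ell_o$, the definition of $\ell_\pm$, (18), and $\tilde p=\tilde g+\tilde q$. ∎

## Appendix C. Proofs of Proposition 4.2 and Corollary 4.4

*Proof of Proposition 4.2.* Write $p=p_k$ and $q=q_k$. The $m$ responses that measure coordinate $l$ are i.i.d. given $u$. Each equals $u_l$ with probability $p$, equals $-u_l$ with probability $q$, and is otherwise uninformative. Let $e_m$ be the Bayes error for guessing $u_l$.

The posterior of $u$ factorizes over the coordinates, so its largest atom has mean $(1-e_m)^d$. A list of $b$ vectors therefore contains $u$ with probability at most $b(1-e_m)^d$.

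If $p=q$, then $e_m=1/2$. If $q=0$, then $e_m=\frac12(1-p)^m=\frac12e^{-mD_k}$. Otherwise we use Chernoff's theorem [CT06, Theorem 11.9.1]. It states that the Bayes error for testing two laws $P,P'$ on a finite set from $m$ samples satisfies
$$\lim_{m\to\infty}\frac1m\log e_m=\min_{0\le t\le1}\log\sum_xP(x)^tP'(x)^{1-t}.$$
By symmetry and convexity, the minimum here is at $t=1/2$, where the sum equals $1-p-q+2\sqrt{pq}=e^{-D_k}$.

In all cases there is thus a constant $c'>0$ with $e_m\ge c'e^{-(1+\delta)mD_k}$ for every $m$. If $mD_k\le(1-\delta)\log d$, then $de_m\ge c'd^{\delta^2}\to\infty$, and so $(1-e_m)^d\to0$. ∎

*Proof of Corollary 4.4.* Take $\kappa=1/2$, and let $n$ now count the retained samples. Their rescaled covariates are uniform on the unit sphere, so $m=\lfloor n/d\rfloor$ almost surely. By the law of large numbers, the following hold with probability tending to one.

- All leverages are $(1+o(1))d/n$. Hence the normalization leaves $\omega_i=1$.
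- $\|Au\|_1\ge n\|u\|/(2\sqrt d)$ for all $u$. This uses uniform convergence over the sphere, and the fact that a coordinate of a uniform unit vector has mean absolute value at least $\sqrt{2/(\pi d)}$.
- $\nu_k\le2np_k\bar\epsilon/\sqrt R$ for every $k$.

Fix $\tau>0$ so small that a row is ambiguous with probability less than $\mu/(8d)$. This choice does not depend on $R$, and $n_\tau\le\mu n/(8d)$ with probability tending to one. For large $R$, the second term of (5) is also at most $\mu n/(8d)$. Since $\mu m/3\ge\mu n/(4d)$ for large $n$, condition (5) holds with $N=\mu m/3$.

The probability (4) tends to one, and (6) gives
$$\|\beta_k-\beta_k^*\|\le\frac{2\sqrt d}n\cdot\frac{10\,\nu_k}{\mu_k}\le\frac{40\,p_k}{c\,(p_k-q_k)}\,\bar\epsilon\,\sqrt{d/R}.\qquad∎$$
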